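# A Feasibility Pump for Convex Mixed Integer Nonlinear Programs with Unbounded Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The enhanced Feasibility Pump of Bonami, Cornuéjols, Lodi and Margot decides feasibility of a mixed integer nonlinear program with a convex region, provided that the integer variables are bounded. We give a modified pump that needs no bounds. With $n$ integer variables, it stops after $2^n n^{2/3}(\log n)^{O(1)}$ continuous convex subproblems, whatever the data. Every deterministic method using these subproblems needs at least $2^n$ of them. The subproblems are distance and linear optimization problems and are assumed to be solved exactly. For noncompact regions their cuts may be lexicographic. Work done on the outer approximation is not counted.

## 1 Introduction

We study the problem of finding a feasible solution of

$$(MINLP)\qquad \min\{f(x,y):\ g(x,y)\le b,\ x\in\mathbb Z^n,\ y\in\mathbb R^{n_2}\}.$$

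Our only assumption on the data is that $S=\{(x,y):g(x,y)\le b\}$ is convex. Its projection $C$ onto the $x$-space need not be bounded, closed or full-dimensional. Throughout, $n\ge2$, and $\tilde O(\cdot)$ hides an absolute constant times a fixed power of $\log n$.

The enhanced Feasibility Pump of Bonami, Cornuéjols, Lodi and Margot [6] picks an integer point $\hat x$ in an outer approximation and computes its projection $\bar x$ onto $C$. It then adds linearizations of $g$ and the cut

$$(\bar x-\hat x)^T(x-\bar x)\ge0. \tag{1}$$

Theorem 2 of [6] shows that this method is finite and exact when $S$ is convex and $x$ is bounded. For $\|x\|_\infty\le R$, the proof allows $(2R+1)^n$ iterations.

The best published count we know is due to Basu and Oertel [4]; see also [3]. Their centerpoint method makes $O(n2^n\log R)$ separation calls, and $\Omega(2^n\log R)$ such calls are necessary. The singly exponential algorithm of Luo [17, Theorem E.1] also requires a known radius. Tamm and Kronqvist [19] weaken the constraint qualifications needed by outer approximation, but keep the set of integer assignments finite. Khachiyan and Porkolab [14] treat unbounded convex sets that have an explicit semialgebraic description.

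Here we remove the boundedness assumption. We give a deterministic pump that is exact for every convex $S$ and solves

$$\tilde O(n^{2/3}\,2^n)$$

continuous subproblems. The dependence on $R$ disappears, and the factor multiplying $2^n$ becomes sublinear. No constraint qualification is used.

The model is as follows.

- Besides projecting points, we compute distances to affine subspaces or halves of them, and we optimize linear functions over sections of $S$. Each subproblem contains one copy of the constraints and no integer variables, and is solved exactly.
- When $S$ is compact, every cut has the form (1). Otherwise a cut may be lexicographic, with up to $n$ rows. Charging each row separately multiplies the bound by at most $n$.
- Computations involving only the cuts are exact and are not counted. They are far heavier than in [6], and we make no claim about running time.

The parity argument we use goes back to Doignon [10], and the use of flat directions to Lenstra [16]. Dadush, Eisenbrand and Rothvoss [9] showed that a single residue class with a large modulus is much easier to search than the whole lattice. Iterated midpoints were used by Campos, van Hintum, Morris and Tiba [8] to find large symmetric subsets of convex bodies. Our sublinear factor comes from combining iterated midpoints with an entropy potential adapted to the lattice.

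Section 2 shows how to remove one residue class from the outer approximation. Section 3 treats finite sets of candidates. Section 4 states the algorithm. Section 5 proves the upper and lower bounds, and shows that the pump of [6] can run forever when $x$ is unbounded.

## 2 Eliminating a Residue Class

A *lattice subspace* is a linear subspace spanned by integer vectors, and a *lattice flat* is an integer translate of one. A *class mod $q$* is a set $a+q\mathbb Z^n$ with $a\in\mathbb Z^n$. Classes mod 2 are *parity classes*. The dimension of a set is that of its affine hull. We write $w_c(K)=\sup_Kc^Tx-\inf_Kc^Tx$.

Let $F$ be a lattice flat, and let $Q$ be $F$ or its intersection with an open or closed halfspace. The two subproblems are

$$(PRJ)\qquad \inf\{\|x-\hat x\|_2:\ g(x,y)\le b,\ \hat x\in Q\},$$

$$(LIN)\qquad \sup\{c^Tx:\ g(x,y)\le b,\ x\in F\}.$$

From $(LIN)$ we use only the value, which may be infinite or unattained. Solving $(PRJ)$ yields a point of $S$ with $x\in Q$ if one exists. Otherwise it yields a *cut*: a weak or strict lexicographic inequality $Ax\preceq\beta$ that holds on $C$ and fails on all of $Q$.

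Such a cut always exists (see [18]). Separate $C$ and $Q$ by a hyperplane, and repeat inside that hyperplane as long as both sets meet it. If $S$ is nonempty and compact and $Q$ is closed, inequality (1) at an optimal pair $(\bar x,\hat x)$ suffices.

The points satisfying a cut form a convex set, and so do the points violating it. We denote by $P\supseteq C$ the set of points satisfying all cuts found so far. To *eliminate* a class $M$ means to find a feasible solution of MINLP, or to add cuts until $P\cap M=\emptyset$.

We use the flatness theorem in the following form, which follows from John's theorem and [2]. A nonempty compact convex set $T\subset\mathbb R^d$ without integer points has $w_c(T)\le d^2$ for some $c\in\mathbb Z^d\setminus\{0\}$.

**Lemma 1** *Let $M$ be a class mod $q$, where $q\ge4n^3$, and let $d=\dim(P\cap M)\ge 0$. Then $M$ can be eliminated with $O((d+1)^4)$ subproblems. If $C$ is bounded, only closed sets $Q$ are used.*

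**Proof:** It suffices to lower the dimension of $P\cap M$ with $O((d+1)^3)$ subproblems. Let $F=\operatorname{aff}(P\cap M)$ and $K=C\cap F$. Solve $(PRJ)$ with $Q=F$. This settles the cases $K=\emptyset$ and $d=0$. Otherwise, identify $F$ with $\mathbb R^d$ and its integer points with $\mathbb Z^d$.

Let $T$ be the convex hull of the points of $K$ found so far. If $T$ ever contains an integer point, the corresponding convex combination in $S$ is feasible and we stop. Assume that this never happens. Then

$$\Gamma(T)=\{c\in\mathbb Z^d\setminus\{0\}:w_c(T)\le d^2\}$$

is nonempty, and it shrinks as $T$ grows.

Two calls to $(LIN)$ give $w_c(K)$. For any $t<w_c(K)$, two calls to $(PRJ)$ then give $x,x'\in K$ with $c^T(x-x')>t$. We call this a *probe*.

*Step 1: the affine hull.* Probe a nonzero direction orthogonal to $T-T$ and to all directions already found to have width zero. Either its width is zero or we can increase $\dim T$. After at most $d$ probes, $\operatorname{aff}T=\operatorname{aff}K$. Another $d$ probes decide whether $K$ is bounded.

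If $K$ is unbounded and lies in a hyperplane of $F$, solve $(PRJ)$ for the two open sides of that hyperplane. The resulting cuts lower the dimension, and we are done.

*Step 2: unbounded directions.* We find a subspace $U\supseteq\Gamma(T)$ such that $w_c(K)<\infty$ for all $c\in U$. If $K$ is bounded, take $U=\mathbb R^d$. Otherwise $T$ is full-dimensional, so $\Gamma(T)$ is finite. Put $U=\operatorname{span}\Gamma(T)$ and probe a basis of $U$.

Suppose that some $c\in U$ has $w_c(K)=\infty$. Each basis $(c_i)$ of $U$ contained in $\Gamma(T)$ gives an expression $c=\sum\lambda_ic_i$. Enlarge $T$ so that $w_c(T)$ exceeds all the finitely many numbers $d^2\sum|\lambda_i|$. Width is subadditive in $c$, so the new $\Gamma(T)$ contains none of these bases. Its span is therefore smaller. At most $d$ repetitions are needed.

*Step 3: rounding.* We construct a barycentric spanner, following [1]. Let $D$ and $D_T$ be the orthogonal projections of $K-K$ and $T-T$ onto $U$. The set $D$ is bounded and symmetric. Its span, of dimension $\ell$, is known from Step 1.

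For $i=1,\dots,\ell$, choose a nonzero $c_i\in\operatorname{span}D$ orthogonal to $v_1,\dots,v_{i-1}$. A probe gives $v_i\in D_T$ with $c_i^Tv_i\ge w_{c_i}(K)/2$. The matrix $(c_i^Tv_j)$ is triangular. Hence any $\ell$ vectors of $D$ have determinant at most $\ell!\,2^\ell|\det(v_1,\dots,v_\ell)|$ in absolute value.

Now probe the coordinate functionals of the basis $(v_i)$. Whenever a vector of $D$ has $i$th coordinate greater than 2, find one and exchange it with $v_i$. This at least doubles the absolute determinant, so there are $O(d^2)$ exchanges and $O(d^3)$ probes. At the end, all coordinates of vectors of $D$ lie in $[-2,2]$. Thus $w_c(K)\le2d\,w_c(T)$ for all $c\in U$.

*Step 4: the cuts.* Take $c\in\Gamma(T)$, so that $w_c(K)\le2d^3$. Solve $(PRJ)$ for the parts of $F$ where $c^Tx\ge\sup_Kc^Tx+1$ and where $c^Tx\le\inf_Kc^Tx-1$. Afterwards, any two values of $c^Tx$ on $P\cap F$ differ by less than $2d^3+2\le q$. On $M\cap F$ they differ by multiples of $q$. So $c^Tx$ is constant on $P\cap M$. □

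## 3 Feasibility Pump When There Are Finitely Many Candidates

From now on, $q$ is the smallest power of two with $q\ge4n^3$. We put

$$k_0=\lceil6\log_2n\rceil,\qquad q_k=q^{\,k_0-k+1}\quad(0\le k\le k_0),\qquad J=\log_2q_0=O(\log^2n).$$

A set $X\subset\mathbb Z^p$ is *lattice-convex* if $X=\operatorname{conv}(X)\cap\mathbb Z^p$. For finite lattice-convex sets, define $\tau(\emptyset)=0$ and

$$\tau(X)=1+\min_{z\in X}\ \max\{\tau(X'):X'\subseteq X\setminus\{z\}\text{ is lattice-convex}\}. \tag{2}$$

This is the worst-case number of iterations needed to empty $X$, if each iteration removes a chosen point and preserves lattice-convexity.

**Theorem 1** *Let $p\le n$. Let $X\subset\mathbb Z^p$ be a lattice-convex set that meets at most $h$ parity classes and has no two points congruent mod $2^J$. Then $\tau(X)=\tilde O(n^{2/3}h)$.*

The proof uses a known comparison between log-concave and Gaussian vectors. There is a number $\Lambda=\tilde O(1)$, $\Lambda\ge1$, with the following property. Let $Y$ be a centered log-concave random vector with a density on a space of dimension at most $n$. Let $G$ be the centered Gaussian vector with the same covariance. Then, for every norm $\|\cdot\|$ and every gauge $\gamma$ of a convex body with $0$ in its interior,

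$$\mathbb E\|Y\|\le\Lambda\,\mathbb E\|G\|,\qquad \mathbb E\gamma(G)\le\Lambda\,\mathbb E\gamma(Y). \tag{3}$$

The first inequality is due to Eldan and Lehec [11] and the second to Bizeul and Klartag [5]. Klartag's isoperimetric bound [15] makes $\Lambda$ polylogarithmic. Since $G$ is symmetric, the norm $\|v\|=\max\{\gamma(v),\gamma(-v)\}$ satisfies

$$\mathbb E\|G\|\le4\Lambda\quad\text{whenever }\gamma(Y)\le2\text{ almost surely}. \tag{4}$$

**The potential.** On a lattice subspace $V$, normalize volume so that $V\cap\mathbb Z^p$ has covolume one. For lattice subspaces $V\subseteq W$, normalize volume on $W/V$ by the image of $W\cap\mathbb Z^p$. Write $H_V$ and $H_{W/V}$ for the corresponding differential entropies, with value zero in dimension zero.

The chain rule holds with these normalizations. Let $Y\in V$ and $Y'\in W$ be independent. Since conditioning cannot increase entropy,

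$$H_W(Y+Y')\ge H_V(Y)+H_{W/V}(Y'). \tag{5}$$

Put $K=\operatorname{conv}X$. For $x\in K$, define

$$\psi_V(x)=\inf_{\theta\in V}\ \ln\int_V\mathbf 1_K(x+v)\,e^{\theta^Tv}\,dv,\qquad \psi_{\{0\}}(x)=0.$$

This is the negative of the entropic barrier [7] of the section $K\cap(x+V)$. We need three facts about it.

(a) The function $\psi_V$ is concave, because Prékopa's theorem makes it an infimum of concave functions. It cannot increase when $K$ shrinks.

(b) If $Y\in V$ is centered and $x+Y\in K$ almost surely, then $H_V(Y)\le\psi_V(x)$. This is Jensen's inequality.

(c) If $\psi_V(x)>-\infty$, some log-concave $Y$ gives equality in (b). Indeed, $0$ is then interior to $(K-x)\cap V$ relative to $V$, since otherwise large multiples of a supporting normal would drive the integral to zero. So the infimum is attained at some $\theta$. The density proportional to $e^{\theta^Tv}$ on $(K-x)\cap V$ is centered and has entropy $\psi_V(x)$.

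In analogy with the canonical filtration of a lattice [12], define for $L\ge0$

$$\Psi_L(x)=\max_V\ \big(\psi_V(x)+L\dim V\big)\ \ge0.$$

The maximum exists because $K$ is bounded and only finitely many lattice subspaces have Euclidean covolume below a given bound. Fix a maximizer $V_L(x)$. Let $d_L(x)$ be its dimension and $Y_L(x)$ the vector given by (c). Finally, put

$$\delta=\ln\big(2n(n+1)\big),\qquad s=\lceil n^{1/3}\rceil,\qquad \Psi=\frac1s\sum_{i=1}^s\Psi_{i\delta}.$$

**Lemma 2** *Let $X$ be as in Theorem 1 and let $x\in X$.*

*(i) Every lattice subspace $V\subseteq W=V_L(x)$ satisfies $H_{W/V}(Y_L(x))\ge-L\dim(W/V)$.*

*(ii) $0\le\Psi(x)\le\Psi_{\max}$, where $\Psi_{\max}=\tilde O(n^{4/3})$ depends only on $n$.*

**Proof:** Write $Y=Y_L(x)$ and $W=V_L(x)$.

(i) Let $\mu$ be the conditional mean of $Y$ given its image in $W/V$. The chain rule, (b) and (a) give

$$\psi_W(x)\le H_{W/V}(Y)+\mathbb E\,\psi_V(x+\mu)\le H_{W/V}(Y)+\psi_V(x).$$

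Now use the maximality of $W$.

(ii) We may assume $d=\dim W\ge1$. Let $\|\cdot\|$ be the norm on $W$ with unit ball $D=(K-x)\cap(x-K)\cap W$. Let $G$ be the centered Gaussian vector with the covariance of $Y$, and let $\mathcal E$ be its covariance ellipsoid.

For $v$ on the boundary of $\mathcal E$, the vector $G$ is a standard normal multiple of $v$ plus an independent centered vector. Jensen's inequality and (4) give $\|v\|\le\sqrt{\pi/2}\,\mathbb E\|G\|\le6\Lambda$. Thus $\mathcal E\subseteq6\Lambda D$.

By the hypothesis on $X$, the set $D$ contains no nonzero vector of $2^J\mathbb Z^p$. Minkowski's theorem gives $\operatorname{vol}D\le2^{(J+1)d}$. The Gaussian maximizes entropy for a given covariance, so

$$\psi_W(x)\le H_W(G)=\ln\operatorname{vol}\mathcal E+O(n\ln n)=\tilde O(n).$$

Hence $\Psi(x)\le\tilde O(n)+ns\delta$. □

For $A\subseteq X$, let $\nu_A(z)=|A\cap(2z-A)|$ be the number of ordered pairs of $A$ with midpoint $z$. The next lemma says that if $A$ supplies enough of these pairs, then $\Psi(z)$ is well above the minimum of $\Psi$ on $A$. Put $r=\lceil(128\Lambda^2)^2\rceil=\tilde O(1)$.

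**Lemma 3** *Let $X$ be as in Theorem 1. Suppose that $\Psi\ge t$ on $A\subseteq X$, and let $z\in X$ satisfy $\nu_A(z)\ge2$. Then*

$$\ln\nu_A(z)\le\frac J{J+1}\ln\nu_X(z)+2r\Big(\Psi(z)-t+\frac{\delta n}s+2\Big).$$

**Proof:** Let $\mathcal U=A\cap(2z-A)$, a set symmetric about $z$.

*Step 1: mixing distributions.* Fix $L\ge0$ and put

$$W=\sum_{u\in\mathcal U}\big(V_L(u)+\mathbb R(u-z)\big).$$

With each $u\in\mathcal U$ associate two *auxiliary vectors*. The first is $Y_L(u)/2$, with subspace $V_L(u)$. The second is uniform on the segment $[z-u,u-z]$, with subspace $\mathbb R(u-z)$.

Every auxiliary vector $\xi$ is centered and log-concave. It satisfies $z+\xi\in K$, because $u$ and $2z-u$ both belong to $K$. By Lemma 2(i), its entropy in any quotient of its subspace by a lattice subspace is at least $-(L+\ln2)$ times the dimension of the quotient. For the segments this holds because $u-z$ is integral.

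Given $u\in\mathcal U$, choose a strictly increasing chain

$$V_L(u)=W_0\subset W_1\subset\dots\subset W_j=W,\qquad j\le n,$$

where $W_i=W_{i-1}+S_i$ and $S_i$ is the subspace of an auxiliary vector $\xi_i$. With $\eta=1/(n+1)$ and independent summands, define

$$Z_u=(1-\eta)\big(u-z+Y_L(u)\big)+\frac\eta n\sum_{i=1}^j\xi_i.$$

This vector is log-concave and has a density on $W$. By convexity, $z+Z_u\in K$.

The natural isomorphism $S_i/(S_i\cap W_{i-1})\to W_i/W_{i-1}$ maps the first lattice into the second. It therefore does not decrease normalized volume or entropy. Apply (5) along the chain and use $n\ln(1-\eta)\ge-1$. This gives

$$H_W(Z_u)\ge\psi_{V_L(u)}(u)-1-(L+\delta)\big(\dim W-d_L(u)\big).$$

Now choose $u$ uniformly in $\mathcal U$ and put $Z=Z_u$. The symmetry of $\mathcal U$ makes $Z$ centered, so $H_W(Z)\le\psi_W(z)$ by (b). The mutual information $I=I(u;Z)=H_W(Z)-\mathbb E_uH_W(Z_u)$ therefore satisfies

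$$I\le\Psi_{L+\delta}(z)-\mathbb E_u\big[\Psi_L(u)+\delta d_L(u)\big]+1.$$

By the definition of $\Psi_L$ we have $\Psi_L(u)\ge\Psi_{L+\delta}(u)-\delta d_{L+\delta}(u)$. Hence

$$I\le\Psi_{L+\delta}(z)-\mathbb E_u\Psi_{L+\delta}(u)+\delta\,\mathbb E_u\big[d_{L+\delta}(u)-d_L(u)\big]+1.$$

Average over $L=0,\delta,\dots,(s-1)\delta$. The dimensions telescope, so for one of these values of $L$,

$$I\le\Psi(z)-t+\delta n/s+1. \tag{6}$$

Fix this value.

*Step 2: small information forces short lattice vectors.* Let $D=(K-z)\cap(z-K)$ and $B=\frac14D\cap\mathbb Z^p$.

For fixed $u$, the vector $\zeta_u=Z_u-(1-\eta)(u-z)$ is centered and log-concave, with a density on $W$. It satisfies $z+\zeta_u/2\in K$, since $\zeta_u/2$ is a convex combination of auxiliary vectors and $0$. Thus $D\cap W$ is the unit ball of a norm on $W$, and (4) applies to $\zeta_u$ with the gauge of $(K-z)\cap W$.

The mean of $r$ independent copies of $\zeta_u$ is log-concave, and its covariance is that of $\zeta_u$ divided by $r$. By (3) and (4), its expected norm is at most $4\Lambda^2/\sqrt r\le1/32$.

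Let $\bar Z$ be the mean of $r$ copies of $Z$ that are independent given $u$. Then $I(u;\bar Z)\le rI$. By Markov's inequality, with probability at least $1/2$ the point $u$ belongs to the list

$$\{u'\in\mathcal U:\ \|(1-\eta)(u'-z)-\bar Z\|\le1/16\}.$$

Two members of the list differ by an integer vector of norm at most $1/4$. So the list has at most $\min\{|B|,|\mathcal U|\}$ members. Conditioning on whether $u$ is in the list bounds the discrete conditional entropy:

$$H(u\mid\bar Z)\le\ln2+\tfrac12\ln|B|+\tfrac12\ln|\mathcal U|.$$

Since $H(u)=\ln|\mathcal U|$, we obtain

$$\ln|\mathcal U|\le\ln|B|+2rI+2\ln2. \tag{7}$$

*Step 3: short vectors force many pairs.* Suppose that $B$ meets exactly $c$ parity classes. If $v,v'\in B$ are congruent mod $2^i$ with $i\ge1$, then $(v-v')/2^i\in B$. Thus the points of $B$ in one class mod $2^i$ occupy at most $c$ classes mod $2^{i+1}$. No two points of $B\subseteq X-z$ are congruent mod $2^J$, so $|B|\le c^J$.

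Consider the points $a+2v$, where $v\in B$ and $a$ ranges over $c$ representatives in $B$ of its parity classes. They are distinct and lie in $D$. Therefore

$$\nu_X(z)=|D\cap\mathbb Z^p|\ge c|B|\ge|B|^{1+1/J}.$$

Together with (6) and (7), this proves the lemma. □

**Proof of Theorem 1:** It suffices to give a rule for choosing $z$. Let $X$ denote the current set and let $\Psi$ be its potential. For integers $t\ge0$, put $X_t=\{x\in X:\Psi(x)\ge t\}$, so that $X_0=X$. By (a), these sets can only shrink.

A lattice-convex set that omits $z$ omits a point of every pair with midpoint $z$. Choosing $z$ therefore removes at least $\nu_A(z)/2$ points from any $A\subseteq X$. Moreover, two points of equal parity have their midpoint in $X$. The Cauchy–Schwarz inequality gives

$$\sum_{z\in X}\nu_A(z)\ge|A|^2/h. \tag{8}$$

The rule has two cases. If some nonempty $X_t$ and some $z$ satisfy $\nu_{X_t}(z)\ge n^3|X_t|/h$, choose this $z$ and call the step *fast*. Otherwise choose $z$ maximizing $\nu_X(z)$ and call the step *slow*.

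A fast step can occur only if $h\ge n^3$, and it multiplies $|X_t|$ by at most $1-n^3/(2h)$. Since $|X|\le2^{nJ}$, each $t$ is used at most $1+2hJ/n^2\le3hJ/n^2$ times. By Lemma 2(ii), there are $\tilde O(h)$ fast steps in total.

Now consider a slow step, and write $|X|=he^\kappa$. We claim that $\kappa\le\tilde O(n^{2/3})$. Put $\sigma=\kappa/(4J+4)$. We may assume

$$\sigma\ge\ln(2n^3)+2r(\delta n/s+2), \tag{9}$$

since otherwise the claim holds.

Suppose that $|X_t|\ge e^{-\sigma}|X|$. Call $z$ *popular* if $\nu_{X_t}(z)\ge|X_t|^2/(2h|X|)$. By (8), the popular points account for at least $|X_t|^2/(2h)$ pairs. No fast step is available, so there are at least $|X_t|/(2n^3)$ popular points. Each of them satisfies

$$\ln\nu_{X_t}(z)\ge\kappa-2\sigma-\ln2,\qquad \frac J{J+1}\ln\nu_X(z)\le\kappa-4\sigma+\ln n^3 .$$

Lemma 3 and (9) then give $\Psi(z)\ge t+\sigma/(2r)$. With $\Delta=\lfloor\sigma/(2r)\rfloor\ge\sigma/(4r)$, we conclude that

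$$|X_{t+\Delta}|\ge|X_t|/(2n^3).$$

Starting from $t=0$, this argument applies $\lfloor\sigma/\ln(2n^3)\rfloor+1$ times, and the last set obtained is nonempty. Hence

$$\frac{\sigma^2}{4r\ln(2n^3)}\le\Psi_{\max}=\tilde O(n^{4/3}),$$

which proves the claim.

By (8), a slow step removes at least $|X|/(2h)$ points. By the claim, $\tilde O(n^{2/3}h)$ slow steps bring $|X|$ down to at most $h$. At most $h$ more steps are then needed. □

## 4 Feasibility Pump When the Integer Variables Are Unbounded

The algorithm lowers the dimensions of the residue classes in $P$ in stages. In all stages but the first, the candidates are parallel lattice flats, viewed as points of a quotient lattice.

Let $1\le k\le k_0$, and let $A$ be a class mod $q_{k-1}$ with $\dim(P\cap A)\ge k$. We call $P\cap\operatorname{aff}(P\cap A)$ a *$k$-section*. Its *direction* is the lattice subspace parallel to its affine hull. There are finitely many $k$-sections.

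**The modified Feasibility Pump.** Start with $P=\mathbb R^n$. Stop as soon as a feasible solution is found. All sets below are updated whenever $P$ changes, and classes are eliminated by Lemma 1.

*Stage $k_0$.* Let $R$ be the convex hull of all $k_0$-sections. While $R$ contains an integer point, do the following.

1. For each class $M$ mod $q$, count the ordered pairs $(A,A')$ of classes mod $2q$ that meet $R$ and satisfy $A+A'=\{2x:x\in M\}$.
2. Eliminate a class with the largest count.

*Stage $k$, for $k=k_0-1,\dots,0$.* For each direction $V$ of a $k$-section, let $R_V$ be the convex hull of the $k$-sections with that direction. For $k=0$, use only $V=\{0\}$ and $R_V=P$. Choose a linear map $\pi_V$ with kernel $V$ that maps $\mathbb Z^n$ onto $\mathbb Z^{n-k}$, and put

$$X_V=\pi_V(R_V)\cap\mathbb Z^{n-k}.$$

Treat the directions one after another. While $X_V\ne\emptyset$, do the following.

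1. Choose $z$ attaining the minimum in (2) for $X_V$.
2. Eliminate a class mod $q_k$ that meets $\pi_V^{-1}(z)$.

After Stage 0, report that MINLP is infeasible.

We show below that $\dim V=k$ and that $X_V$ is finite. The sets $P$, $R$ and $R_V$ are finite unions of sets defined by weak and strict linear inequalities. The choices above therefore require only mixed integer linear feasibility problems and finite enumeration. In Stage 0, each iteration projects a single integer point, as in [6].

## 5 Convergence

A convex subset of a translate of a lattice subspace $V$ is *$a$-full* if it contains a translate of $\sum_i[0,a]e_i$ for some basis $(e_i)$ of $V$ consisting of integer vectors.

**Lemma 4** *(i) Let $K$ be a $2a$-full subset of a $d$-dimensional lattice flat $F$, where $a$ is a positive integer. Let $M$ be a class mod $a$ that meets $F$. Then $\dim(K\cap M)=d$, and $K\cap M$ meets $2^d$ classes mod $2a$.*

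*(ii) Let $R$ be the convex hull of some $k$-sections and let $x\in R$. Then $R\cap(x+V)$ is $4q_k$-full for the direction $V$ of one of these sections.*

**Proof:** (i) Let $K\supseteq x_0+\sum[0,2a]e_i$. The smaller parallelepiped $x_0+\sum[0,a]e_i$ contains a fundamental domain for the lattice generated by the $ae_i$. It therefore contains a point $x\in M$. All the points $x+ae_i$ lie in $K\cap M$, which gives the dimension. In the same way, $K$ meets every class mod $2a$ that meets $F$. Exactly $2^d$ of these are contained in $M$.

(ii) A $k$-section contains a simplex with vertices $u$ and $u+q_{k-1}e_i$, where the $e_i$ are integer vectors forming a basis of its direction. It is thus $(q_{k-1}/n)$-full.

By Carathéodory's theorem, $x=\lambda x_1+(1-\lambda)x'$, where $\lambda\ge1/(n+1)$, $x'\in R$, and $x_1$ lies in one of the sections $K$. Let $V$ be the direction of $K$. The set $\lambda K+(1-\lambda)x'$ lies in $R\cap(x+V)$. It is $4q_k$-full because $q_{k-1}=q\,q_k\ge4n(n+1)q_k$. □

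We can now prove the main result.

**Theorem 2** *Let $S$ be convex, and assume that $(PRJ)$ and $(LIN)$ are solved exactly as described in Section 2. The modified Feasibility Pump finds a feasible solution of MINLP, or correctly reports infeasibility, after $\tilde O(n^{2/3}2^n)$ subproblems. The bound depends only on $n$. If $S$ is nonempty and compact, all cuts can be taken of the form (1).*

**Proof:** Any solution found is feasible by construction. We bound the work done as long as none is found.

*Stage $k_0$.* Let $N(a)$ be the number of classes mod $a$ that meet $R$. Lemma 4 gives $N(2q)\ge2^{k_0}N(q)$.

Among the classes mod $2q$ meeting $R$, at least $N(2q)^2/2^n$ ordered pairs have equal parity. The midpoints of each such pair form a class mod $q$, which meets $R$ by convexity. The selected class $M$ therefore has count at least

$$\frac{N(2q)^2}{2^nN(q)}\ge2^{k_0-n}N(2q).$$

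The set $R\subseteq P$ shrinks with $P$. Once $M$ is eliminated, one class of each of its pairs no longer meets $R$. Given $M$, each class determines its partner. Hence $N(2q)$ falls by a fraction at least $2^{k_0-n-1}$.

Initially $N(2q)\le(2q)^n$. By Lemma 1, the stage uses

$$O(n^4)\big(1+2^{n+1-k_0}\,n\ln(2q)\big)=O(2^n)$$

subproblems. Every section contains integer points, so no $k_0$-section remains at the end.

*Stage $k<k_0$.* We show by downward induction that, when this stage begins,

$$\dim(P\cap M)\le k\quad\text{for every class }M\text{ mod }q_k. \tag{10}$$

This holds for $k=k_0-1$. Under (10), every $k$-section has dimension exactly $k$. No new directions appear during the stage, and each $X_V$ is a lattice-convex set that can only shrink. For $z\in X_V$, the set $P\cap\pi_V^{-1}(z)$ is $4q_k$-full. This follows from Lemma 4(ii) if $k\ge1$ and is trivial if $k=0$.

First, no two points of $X_V$ are congruent mod $q_k$. Otherwise one class mod $q_k$ would meet both corresponding flats. By Lemma 4(i), it would have dimension $k$ within $P$ on one flat and would also meet $P$ on the other. This contradicts (10). In particular, $X_V$ is finite and has no two points congruent mod $q_0=2^J$.

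Next, let $h_V$ be the number of parity classes of $\mathbb Z^{n-k}$ met by $X_V$ at the start of the stage. We claim that

$$\sum_Vh_V\le2^{n-k}. \tag{11}$$

The flats corresponding to $X_V$ meet exactly $2^kh_V$ parity classes of $\mathbb Z^n$. Suppose that flats with different directions $V,V'$ contain integer points $x,x'$ of equal parity. Average their two $4q_k$-full subsets. The result is a $2q_k$-full subset of $P$ in the lattice flat

$$\tfrac12(x+x')+V+V'.$$

This flat has dimension greater than $k$, so Lemma 4(i) contradicts (10). Different directions therefore use disjoint sets of parity classes, which proves (11).

Each iteration removes the chosen $z$ from $X_V$, since otherwise $P\cap\pi_V^{-1}(z)$ would still meet the eliminated class. By (2), Theorem 1 and (11), the stage has $\tilde O(n^{2/3}2^{n-k})$ iterations. By (10) and Lemma 1, each uses $O((k+1)^4)$ subproblems. If $k\ge1$, no $k$-section remains at the end, which is (10) for $k-1$.

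After Stage 0 we have $P\cap\mathbb Z^n=\emptyset$. Since $C\subseteq P$, MINLP is infeasible. The total number of subproblems is

$$O(2^n)+\tilde O(n^{2/3}2^n)\sum_{k\ge0}(k+1)^42^{-k}=\tilde O(n^{2/3}2^n).$$

The statement about compact regions follows from the last part of Lemma 1. □

The factor $2^n$ cannot be improved. The construction is the familiar one of hiding a corner of the cube; compare [3,13].

**Theorem 3** *Every exact deterministic algorithm that accesses $S$ only through $(PRJ)$ and $(LIN)$ needs at least $2^n$ subproblems in the worst case, even for polytopes in $[0,1]^n$.*

**Proof:** For $v\in\{0,1\}^n$, let $O_v=\{x\in[0,1]^n:\|x-v\|_1<1/2\}$. These corners are disjoint and relatively open in the cube. Removing all of them leaves a polytope $C_0$ without integer points. The polytope $C_v=C_0\cup O_v$ contains $v$.

Run the algorithm on $C_0$. An answer that returns a point is valid for every $C_v$. Any other answer remains valid for $C_v$ unless $O_v$ meets a certain convex set disjoint from $C_0$. This set consists of the points violating the cut, or of the points of $F$ exceeding the returned value.

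Such a set meets at most one corner, because every segment joining two different corners meets $C_0$. After fewer than $2^n$ subproblems, all answers are therefore valid both for $C_0$ and for some $C_v$. □

Theorems 2 and 3 leave a gap of $\tilde O(n^{2/3})$, which we do not close. Our last example shows that the pump of [6] must be modified before boundedness can be dropped.

**Example 1** Take $n=2$, no continuous variables, and the smooth convex constraints

$$e^{-x_1}-x_2\le0,\qquad e^{-x_1}+x_2\le1.$$

They imply $0<x_2<1$, so there is no integer solution.

Every linearization of these constraints, written as $a^Tx\le\beta$, has $a_1<0$. The same is true of every cut (1), because $\bar x+(1,0)$ is interior to $S$ whenever $\bar x\in S$. Any finite family of these inequalities is satisfied by $(t,0)$ for all large integers $t$.

Thus the mixed integer linear programs in [6] never become infeasible, and that pump does not terminate. By Theorem 2, the modified pump proves infeasibility. □
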